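# A sharp limit on the amplitude regularity of persistent linear cyclical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stationary cycle $y_t=\alpha_t\cos\lambda t+\beta_t\sin\lambda t$, Lenart (2024) measures the regularity of the amplitude $\sqrt{\alpha_t^2+\beta_t^2}$ by its inverse coefficient of variation (ICV). The standard Gaussian models fix it at $\sqrt{\pi/(4-\pi)}\approx1.913$. We determine how much non-Gaussian shocks can add when the cycle is persistent. Fix $\lambda\in(0,\pi)$, and let $y_t$ and its quadrature component be arbitrary two-sided linear filters of IID shocks with finite variance. If the lag-one autocorrelation of $[\alpha_t\ \beta_t]$ is at least $\rho$, the supremum of the ICV exceeds the Gaussian value by $(c_*+o(1))\sqrt{1-\rho}$ as $\rho\to1$, where $c_*=\sqrt{\pi/(6(4-\pi)^3)}$. The order $\sqrt{1-\rho}$ remains sharp when only $y_t$ is required to be linear. For spherical shocks and any filter with sufficiently small normalized weights, we solve the problem exactly: the ICV is largest for shocks uniform on a circle, and only for those.

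## 1. Introduction

A zero-mean stationary cycle with frequency $\lambda$ is commonly written as
$$y_t=\alpha_t\cos\lambda t+\beta_t\sin\lambda t. \tag{1}$$
Lenart (2024) studies its amplitude $\mathrm{AMP}_t=\sqrt{\alpha_t^2+\beta_t^2}$ through the ratio $\mathrm{ICV}=E(\mathrm{AMP}_t)/\sqrt{\mathrm{Var}(\mathrm{AMP}_t)}$. He observes that the standard Gaussian models all give
$$I_G=\sqrt{\pi/(4-\pi)}\approx1.913 .$$
He considers two departures from these models. One uses non-Gaussian spherical distributions, including linear filters of spherical shocks. The other modulates the amplitude and phase directly.

The present paper asks how far one can go with linear filters. We show that no shock distribution makes the amplitude of a highly persistent linear cycle appreciably more regular than in the Gaussian case, and we find the sharp size of the possible gain.

Throughout, $\lambda\in(0,\pi)$ is fixed and *stationary* means weakly stationary. We call (1) *admissible* if $y_t$ and $[\alpha_t\ \beta_t]$ are nonzero, zero-mean and stationary, and $\mathrm{AMP}_t$ is stationary. This is Assumption 2.1 of Lenart (2024), without the requirement of a density.

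### 1.1 Review of related results

Rosenblatt (1961) and Mallows (1967) show, under moment conditions on the input, that narrow-band filters produce nearly Gaussian output. This approximation is not uniform in the shock distribution. When the shocks vary with the filter, non-Gaussian infinitely divisible limits occur; see Bickel and Bühlmann (1997). Edgeworth expansions (Bhattacharya and Rao, 1976) likewise require control of higher moments.

For symmetric infinitely divisible laws on the line, Klebanov et al. (2019, Theorem 3.1) prove that the Gaussian law has the largest first absolute moment for a given variance. Their argument extends to symmetric laws in the plane. Without symmetry the conclusion fails (Example 4.2). We prove that invariance under a rotation of odd order is also sufficient, which is what allows skewed shocks at every frequency.

For weighted sums of variables uniform on circles, the sharp Khinchin inequality of Sawa (1985) gives $\mathrm{ICV}\ge I_G$. See König and Kwapień (2001) and Rapaport et al. (2025) for other moments. These works fix the shock distribution and optimize the weights. Our bounds go in the opposite direction and also optimize the distribution.

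### 1.2 Linear cycles and their persistence

For an admissible representation put
$$z_t=e^{i\lambda t}(\alpha_t-i\beta_t).$$
Then $y_t=\operatorname{Re}z_t$, the quadrature component is $\operatorname{Im}z_t$, and $\mathrm{AMP}_t=|z_t|$. We normalize so that $E|z_t|^2=1$. With $m=E|z_t|$,
$$\mathrm{ICV}=m/\sqrt{1-m^2}, \tag{2}$$
and $I_G$ corresponds to $m=\sqrt\pi/2$. The *persistence* of the cycle is $\rho=E(\alpha_{t+1}\alpha_t+\beta_{t+1}\beta_t)$. It satisfies
$$\|z_{t+1}-e^{i\lambda}z_t\|_2=\sqrt{2(1-\rho)}. \tag{3}$$

A real or complex process is *linear* if it is an $L^2$-convergent sum $\sum_{k\in\mathbb Z}c_k'\epsilon_{t-k}$. Here the $\epsilon_t$ are IID real vectors of any finite dimension, with zero mean and finite variance. A *linear cycle* is an admissible representation for which $z_t$ is linear. We then write
$$\sigma_k^2=E|c_k'\epsilon_0|^2,\qquad \kappa=\sum_k\sigma_k^4,\qquad \delta=\max_k\sigma_k^2 .$$
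Thus $\sum_k\sigma_k^2=1$ and $\delta^2\le\kappa\le\delta$.

### 1.3 Article structure

Section 2 states the bounds, and Section 3 applies them to known models. Section 4 gives examples showing the role of the assumptions. The proofs are in the Appendix.

## 2. Theoretical results

Put
$$K=\frac{\sqrt\pi}{2(4-\pi)^{3/2}}\approx1.114,\qquad c_*=K\sqrt{2/3}\approx0.910 .$$

### 2.1 Arbitrary shocks

**Theorem 2.1.** *Let $\lambda\in(0,\pi)$.*

*i) There are $\rho_0<1$ and $C$, depending only on $\lambda$, such that every linear cycle with persistence $\rho\ge\rho_0$ satisfies*
$$\mathrm{ICV}\le I_G+\big(K+C(1-\rho)^{1/4}\big)\kappa .$$

*ii) As $\rho\to1$, the supremum of the ICV over all linear cycles with persistence at least $\rho$ equals*
$$I_G+(c_*+o(1))\sqrt{1-\rho}.$$

The shocks need no symmetry, no density and no moment above the second. The supremum in ii) is approached by scalar shocks $\pm1$ and two-sided filters with weights approximately proportional to $e^{i\lambda k}\operatorname{sech}(k/n)$. We do not claim that $c_*$ is also optimal among causal filters.

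### 2.2 Arbitrary choice of the amplitude process

A given $y_t$ has many representations (1), with different amplitudes (Lenart, 2024, Section 1.2). One might therefore keep $y_t$ linear and choose a nonlinear quadrature component. This does not change the order of the gain.

**Theorem 2.2.** *Let $\lambda\in(0,\pi)$. There are $\rho_0<1$ and $C$, depending only on $\lambda$, with the following property. If $y_t$ is a linear process, then every admissible representation of it with persistence $\rho\ge\rho_0$ satisfies*
$$\mathrm{ICV}\le I_G+C\sqrt{1-\rho}.$$

By Theorem 2.1 ii), the exponent $1/2$ is optimal.

### 2.3 Spherical shocks

A *spherical cycle* is given by
$$[\alpha_t\ \beta_t]=\sum_k\psi_k[\epsilon_{t-k}\ \epsilon^*_{t-k}],\qquad \psi_k\in\mathbb R,\quad \sum_k\psi_k^2=1,$$
where the shocks are IID, rotation invariant and of finite variance. This covers the finite-variance models in Theorem 2.4 of Lenart (2024). It is a linear cycle with $\sigma_k=|\psi_k|$, because the rotated shocks $e^{i\lambda t}(\epsilon_t-i\epsilon_t^*)$ are again IID.

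**Theorem 2.3.** *i) Every spherical cycle satisfies*
$$m\le\tfrac{\sqrt\pi}{2}+0.222\,\kappa+0.178\,\delta .$$

*ii) There is an absolute constant $\delta_0>0$ such that the following holds for every filter $\psi$ with $\delta\le\delta_0$. Let $I(\psi)$ be the ICV obtained from shocks uniform on a circle. As the spherical shock distribution varies, the ICV ranges exactly over $(0,I(\psi)]$. Only shocks uniform on a circle attain the maximum, and*
$$I(\psi)=I_G+\tfrac K2\kappa+O(\kappa^{3/2}).$$

**Remark 2.1.** Some condition on the filter is needed in ii). Take two equal weights, and let the shock have modulus $1\pm\varepsilon$ with equal probabilities. The expansion of the complete elliptic integral of the second kind gives
$$m=\tfrac{2\sqrt2}{\pi}\Big(1+\tfrac14\varepsilon^2\log(1/\varepsilon)+O(\varepsilon^2)\Big).$$
For small $\varepsilon>0$ this exceeds the value at $\varepsilon=0$.

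## 3. Consequences for existing cyclical processes

### 3.1 Stochastic cycle

The model of Harvey (1985) can be written as $z_t=\rho e^{i\lambda}z_{t-1}+\zeta_t$ with $0<\rho<1$. Its persistence is $\rho$, and
$$\delta=1-\rho^2,\qquad \kappa=\frac{1-\rho^2}{1+\rho^2}.$$
For IID shocks whose two coordinates are uncorrelated and of equal variance, Theorem 2.1 gives $\mathrm{ICV}\le I_G+(K+o(1))(1-\rho)$, uniformly in their distribution.

For spherical shocks and $\rho$ near one, the maximum is $I_G+\frac K2(1-\rho)+O((1-\rho)^{3/2})$. For such shocks Theorem 2.3 i) also gives explicit bounds: $\mathrm{ICV}<2.27$ if $\rho\ge0.95$, and $\mathrm{ICV}<1.98$ if $\rho\ge0.99$.

### 3.2 Fractional sinusoidal waveform process

In the model of Proietti and Maddanu (2024), $\alpha_t$ and $\beta_t$ are fractional noises with parameter $0<d<1/2$, so $\rho=d/(1-d)$. If the Gaussian shocks are replaced by any spherical shocks with finite variance, then $\mathrm{ICV}\le I_G+O(\sqrt{1-2d})$ as $d\to1/2$.

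### 3.3 Kotz-type and related distributions

Lenart (2024, Section 2.2) lists several distributions of $[\alpha_t\ \beta_t]$ with $\mathrm{ICV}>I_G$. He notes that no existing model produces the Kotz-type family. By Theorem 2.2, any fixed distribution with $\mathrm{ICV}>I_G$ is incompatible with a linear $y_t$ once $\rho$ is close enough to one.

For example, his Kotz-type law with $N=20$ and $r=s=1$ has $m=\Gamma(20.5)/(\sqrt{20}\,\Gamma(20))>0.993$. Theorem 2.3 i) excludes it for every spherical stochastic cycle with $\rho\ge0.82$.

## 4. Cycles that exceed the bound

**Example 4.1 (the autocovariance is no obstacle).** Let $\theta_t$ be a two-sided random walk with $N(0,-2\log\rho)$ increments. Let $\theta_0$ be uniform on $(0,2\pi)$ and independent of the increments. Then $z_t=e^{i(\lambda t+\theta_t)}$ is a constant-amplitude version of the model of Lenart (2024, Section 4).

Its real part has the autocovariance $\frac12\rho^{|\tau|}\cos\lambda\tau$ of the stochastic cycle, yet $\mathrm{ICV}=\infty$. By Theorem 2.2, for $\rho$ near one this $y_t$ has no linear representation with IID shocks of any finite dimension.

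**Example 4.2 (linearity of $[\alpha_t\ \beta_t]$ is not enough).** Let $\alpha_t$ be a moving sum of $n$ IID centered Poisson variables with parameter $1/(2n)$, and let $\beta_t$ be an independent copy. Then (1) is admissible and $\rho=1-1/n$.

For every $n$, the events $|\alpha_t|=\frac12$, $|\alpha_t|=\frac32$ and $|\alpha_t|\ge\frac52$ have probabilities $0.9098$, $0.0758$ and $0.0144$, to four decimals. Replacing the values in the last event by $\frac52$, for both coordinates, gives $m>0.889$. Hence $\mathrm{ICV}>1.94$ for all $n$.

**Example 4.3 (the frequency $\pi$).** For $\lambda=\pi$, the series $y_t=(-1)^t\alpha_t$ does not involve $\beta_t$. Let $\alpha_t$ be a persistent Gaussian AR(1) process of small variance. Let $\beta_t$ be an independent, persistent, symmetric Markov chain on $\{-1,1\}$. Then $y_t$ is linear and the ICV can be arbitrarily large. So Theorem 2.2 fails at $\lambda=\pi$.

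## Appendix

### Notation

We identify $\mathbb C$ with $\mathbb R^2$ and write $u\cdot x$ for the inner product. For $u=re^{i\theta}$, put $R=r^2/4$ and let $\langle\cdot\rangle$ denote the average over $\theta$. Integrals in $r$ run over $(0,\infty)$ unless indicated. Put $\gamma=\sqrt\pi/32$. Then
$$\int e^{-R}R^2\frac{dr}{r^2}=4\gamma,\qquad \int e^{-R}R^3\frac{dr}{r^2}=6\gamma .$$

Standard facts on Bessel functions are taken from Watson (1944). If $X$ has characteristic function $\Phi$, then $\langle\Phi\rangle=EJ_0(r|X|)\ge\min J_0>-0.403$. Since $|x|=\int(1-J_0(r|x|))r^{-2}dr$,
$$\frac{\sqrt\pi}2-E|X|=\int\big(\langle\Phi\rangle-e^{-R}\big)\frac{dr}{r^2}. \tag{4}$$
This is the planar form of the Fourier approach of Haagerup (1981).

Let $g(s)=\cos s-1+s^2/2$ and $\bar g(v)=\langle g(v\cos\theta)\rangle=J_0(v)-1+v^2/4$. On $(0,\infty)$, $g$ increases. Also $g(s)/s^4$ decreases, because $(4g-sg')'=s(2+\cos s)-3\sin s\ge0$. Both properties pass to $\bar g$. Define
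$$\ell(s)=\frac1\gamma\int e^{-R}\,\bar g(r\sqrt s)\frac{dr}{r^2}.$$
Termwise integration gives $\ell(0)=\ell'(0)=0$ and
$$\ell''(s)=\frac{16}\pi\int_0^1e^{-sv}\sqrt{v(1-v)}\,dv .$$
Hence $\ell$ is convex, $\ell(s)/s$ increases and $\ell(s)/s^2$ decreases. Moreover, for every $s_0>0$,
$$s^2-\frac{s^3}6\le\ell(s)\le\min(s^2,8s),\qquad \ell(s)\ge\Big(1-\frac{s_0}6\Big)s\min(s,s_0). \tag{5}$$

### Four lemmas

**Lemma A.1.** *Let $X$ have finite variance, let $T,\xi>0$, and let $\int|H(r)|r^{-2}dr<\infty$. Suppose that $\langle\Phi\rangle\ge e^{-R}+H(r)-\xi\,\mathbb I\{r>T\}$ for all $r$. Then*
$$\frac{\sqrt\pi}2-E|X|\ge\int Hw\,\frac{dr}{r^2}-\frac{1.11\sqrt\xi}{T^2},$$
*for a weight $w(r)$ satisfying $0\le1-w\le\min(1,\,2.22\sqrt\xi\,R^{3/2}T^{-2})$.*

*Proof.* The left side equals
$$\frac1{2\sqrt\pi}\int_0^\infty\Big(Ee^{-s|X|^2}-\frac1{1+s}\Big)s^{-3/2}ds .$$
The part $s>S$ is at least $-S^{-3/2}/(3\sqrt\pi)$. In the part $s\le S$, insert $e^{-s|x|^2}=\int J_0(r|x|)\frac r{2s}e^{-R/s}dr$. This part becomes $\int(\langle\Phi\rangle-e^{-R})w\,r^{-2}dr$, where
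$$w=\frac2{\sqrt\pi}\int_{R/S}^\infty\sqrt v\,e^{-v}dv,\qquad 1-w\le\frac4{3\sqrt\pi}\Big(\frac RS\Big)^{3/2}.$$
By the inequality $e^{-v}\le4/(ev)^2$,
$$\int_T^\infty w\frac{dr}{r^2}=\frac1{2\sqrt\pi}\int_0^Se^{-T^2/(4s)}s^{-3/2}ds\le\frac{64S^{3/2}}{3\sqrt\pi e^2T^4}.$$
Take $S^{3/2}=eT^2/(8\sqrt\xi)$. ∎

The next lemma is the inequality for infinitely divisible laws. Example 4.2 shows that it is false for $q=1$.

**Lemma A.2.** *Let $q=2$, or let $q\ge3$ be odd. Let $\nu$ be a measure on $\mathbb C\setminus\{0\}$, invariant under rotation by $2\pi/q$, with $\int|x|^2d\nu=1$ and $\int x^2d\nu=0$. Let $X$ have characteristic function $\Phi=e^\Psi$, where $\Psi(u)=\int(e^{iu\cdot x}-1-iu\cdot x)\,d\nu$. Then*
$$E|X|\le\frac{\sqrt\pi}2-\frac{\gamma L}{20},\qquad\text{where } L=\int\ell(|x|^2)\,d\nu .$$

*Proof.* Write $\Psi=-A+iB$ and $D=R-A=\int g(u\cdot x)\,d\nu$. Then $0\le D\le R$ and $\int e^{-R}\langle D\rangle r^{-2}dr=\gamma L$.

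If $q=2$, then $B=0$ and $\Phi\ge e^{-R}(1+D)$, so (4) gives the claim. This case follows Klebanov et al. (2019). From now on $q$ is odd.

*Step 1: reduction.* We shall prove that
$$\langle\Phi\rangle\ge e^{-R}+(1-h(R))e^{-R}\langle D\rangle-\xi\,\mathbb I\{r>T\},\qquad T^2=\max(T_0^2,\vartheta/L), \tag{6}$$
with the following parameters.

| | $h(R)$ | $\xi$ | $T_0^2$ | $\vartheta$ |
|---|---|---|---|---|
| $q=3$ | $(1+R)^2/24+Re^{R/2}/(12\pi)$ | $0.0133$ | $20$ | $6.9$ |
| $q\ge5$ | $0.084\,e^{7R/9}\,\mathbb I\{R>15\}$ | $0.41$ | $48$ | $18$ |

Let $U$ have the gamma density $\frac2{\sqrt\pi}\sqrt v\,e^{-v}$. Since $\langle D\rangle/r^4$ decreases, Chebyshev's association inequality gives
$$\int\tilde h(R)e^{-R}\langle D\rangle\frac{dr}{r^2}\le\gamma L\,E\tilde h(U)$$
for every nondecreasing $\tilde h\ge0$. Apply this to $h$ and to $R^{3/2}$, noting that $EU^{3/2}=4/\sqrt\pi$. Since $(1-h)w\ge1-h-(1-w)$, inequality (6) and Lemma A.1 yield
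$$\frac{\sqrt\pi}2-E|X|\ge\gamma L\Big(1-Eh(U)-\frac{5.1\sqrt\xi}{T_0^2}-\frac{1.11\sqrt\xi}{\gamma\vartheta}\Big).$$

For $q=3$ we have $Eh(U)=\frac{31}{96}+\frac1{\pi\sqrt2}$, and the three subtracted terms are below $0.55$, $0.03$ and $0.34$. For $q\ge5$, Jensen's inequality gives $\int_{15}^\infty\sqrt v\,e^{-2v/9}dv\le4.5\,e^{-10/3}\sqrt{19.5}$, and the terms are below $0.07$, $0.07$ and $0.72$. Both sums are below $0.95$, so it remains to prove (6).

*Step 2: preliminaries.* For fixed $x$, put $v=r|x|$ and $s_j=u\cdot(xe^{2\pi ij/q})$, $j=1,\dots,q$. Define
$$a=\frac1q\sum_j(1-\cos s_j),\qquad b=\frac1q\sum_j\sin s_j,\qquad d=\frac1q\sum_jg(s_j)=\frac{v^2}4-a .$$
Since $\sum_js_j=0$ and $\nu$ is invariant, $A$, $B$ and $D$ are the $\nu$-integrals of $a$, $b$ and $d$. For $n<q$, the average of $s_j^{2n}$ over $j$ equals $\langle(v\cos\theta)^{2n}\rangle$.

For $t=s^2\le40$ we have $g(s)\ge\frac{s^4}{24}e^{-t/30}$. To see this, bound $\cos s$ below by its Taylor polynomial of degree 14 in $s$, and $e^{-t/30}$ above by that of degree 4 in $t$. This gives
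$$\frac{24g(s)}{s^4}-e^{-t/30}\ge10^{-5}t^2\,(3.96-0.045t-0.00014t^2-0.000028t^3)\ge0 .$$
Jensen's inequality with weights proportional to $s^4$ now gives, for $v^2\le40$,
$$\bar g(v)\ge\frac{v^4}{64}e^{-v^2/36},\qquad\text{and}\qquad d\ge\frac{v^4}{64}e^{-v^2/36}\quad\text{if } q\ge5. \tag{7}$$

*Step 3: the case $q=3$.* If three angles sum to a multiple of $2\pi$, their cosines sum to at least $-3/2$. Applying this to $(s_j)$ and to $(s_j\pm2\pi/3)$ gives $a\le3/2$ and $\sqrt3|b|\le a$.

Next, $b=-\frac43\prod_j\sin(s_j/2)$ and $\prod_js_j=\frac{v^3}4\cos3(\theta-\arg x)$. Since $0\le\sin s/s\le e^{-s^2/6}$ for $|s|\le\pi$,
$$|b|\le\frac{v^3}{24}e^{-v^2/16}\,|\cos3(\theta-\arg x)|\qquad(v\le2\pi). \tag{8}$$
Together with $|b|\le1$, this gives $|b|\le0.075v^2$ for all $v$. Hence $|B|\le0.3R$.

We claim that $\langle b^2/a\rangle\le\bar g(v)/3$, where $0/0=0$. For $v^2\le12$,
$$a\ge\frac{v^2}4\Big(1-\frac{v^2}{16}\Big)\ge\frac{v^2}6e^{-7v^2/72}.$$
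(After dividing by $v^2$, the second inequality need only be checked at the endpoints, by convexity in $v^2$.) The claim then follows from (7) and (8). For $v^2\ge12$, we have $b^2/a\le a/3\le1/2$, while $\bar g(v)\ge\bar g(\sqrt{12})>1.6$.

Put $Q=\int(b^2/a)\,d\nu$. Then $\langle Q\rangle\le\langle D\rangle/3$, and $B^2\le AQ$ by the Cauchy–Schwarz inequality. Since $(1+D)A\le(1+R)^2/4$, the positive part of $\operatorname{Re}\Phi=e^{-A}\cos B$ satisfies
$$e^{-A}(\cos B)_+\ge e^{-R}(1+D)\Big(1-\frac{B^2}2\Big)\ge e^{-R}\Big(1+D-\frac{(1+R)^2}8Q\Big).$$

We bound the negative part $e^{-A}(\cos B)_-$ in three ranges.

- For $r^2\le20$ it vanishes, because $|B|\le1.5$.
- For $r>T$ it is at most $\frac12e^{-2\pi/\sqrt3}<0.0133$, because $A\ge\sqrt3|B|$.
- For $20<r^2\le6.9/L$, use $d\le\min(v^4/64,v^2/4)$ and (5) with $s_0=0.8$:
$$\frac DR\le\frac{r^2}{16}\int|x|^2\min(|x|^2,0.8)\,d\nu\le\frac{15r^2L}{208}\le\frac12 .$$
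So $A\ge R/2>1$. Since $(\cos B)_-\le(|B|-\pi/2)_+\le B^2/(2\pi)$, the negative part is at most $Ae^{-A}Q/(2\pi)\le Re^{-R/2}Q/(4\pi)$.

Averaging over $\theta$ proves (6).

*Step 4: the case $q\ge5$.* We first show that $|B|\le D/8$. The Jacobi–Anger expansion gives $|b|\le2\sum_n|J_n(v)|$, where $n$ runs over the odd multiples of $q$.

Let $v^2\le40$ and $n\ge5$. The positive zeros of $J_n$ exceed 8, and their inverse squares sum to $1/(4n+4)$. The product formula for $J_n$ therefore gives
$$|J_n(v)|\le\mu_n:=\frac{(v/2)^n}{n!}e^{-v^2/(4n+4)},\qquad \frac{\mu_{n+2}}{\mu_n}\le\frac{10}{42}e^{5/12}<0.37 .$$
Hence $|b|\le2.02\mu_5$. By (7), $|b|\le1.01\frac v{30}e^{-v^2/72}d\le d/8$. For $v^2\ge40$ we have $d\ge8$, so again $|b|\le d/8$. Thus $|B|\le D/8$.

If $D\le12$, then $e^D\cos B\ge e^D\cos(D/8)\ge1+D$. For $D\le8$ this follows from $(1+D+D^2/2)(1-D^2/128)\ge1+D$. For $8\le D\le12$ it follows from $e^8\cos1.5>13$. If $D>12$, then $(1+D)e^{-D}<10^{-4}$. Consequently
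$$\operatorname{Re}\Phi\ge e^{-R}(1+D)-1.001\,e^{-A}\,\mathbb I\{D>12\}. \tag{9}$$

For $r^2\le48$ the last term vanishes, so (6) holds. For $r>T$, (6) follows from $\langle\Phi\rangle>-0.403$ and $e^{-R}(1+R)<10^{-4}$.

It remains to treat $48<r^2\le18/L$. With $t=v^2/16$, the Taylor bound of degree 8 for the cosine gives
$$\frac{4a}{v^2}\ge1-t+\frac49t^2-\frac19t^3=\frac{(t-1)^2(2-t)}9+\frac79\Big(1-\frac{v^2}{28}\Big).$$
As $a\ge0$, we get $4a/v^2\ge\frac79\big(1-\min(v^2/28,1)\big)$ for all $v$. By (5) with $s_0=0.6$,
$$\frac AR\ge\frac79\Big(1-\frac{r^2L}{28\cdot0.9}\Big)\ge\frac29 .$$
So $D>12$ forces $R>15$. The term subtracted in (9) is then at most $1.001e^{-2R/9}D/12\le h(R)e^{-R}D$. This proves (6). ∎

The third lemma is an Edgeworth-type expansion with truncated moments, uniform over all distributions. Put $f(x)=\sqrt{\ell(|x|^2)}$ and $\chi(x)=f(x)/|x|^2\le1$, with $\chi(0)=1$.

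**Lemma A.3.** *Let $X_k$ be independent zero-mean complex variables, with $\sigma_k^2=E|X_k|^2$, $\sum\sigma_k^2=1$ and $\sum EX_k^2=0$. Define $\kappa$ and $\delta$ as before, and put*
$$L=\sum Ef(X_k)^2,\qquad P=\sum\big|EX_k^2\chi(X_k)\big|^2,$$
$$M_1=\sum EX_kf(X_k),\qquad M_3=\sum EX_k^3\chi(X_k).$$
*Then $L\ge\kappa(1-\delta/6)$, $P\le\kappa$ and $|M_3|^2\le L-P$. With an absolute implied constant,*
$$E\Big|\sum X_k\Big|=\frac{\sqrt\pi}2+\gamma\Big(2\kappa+P-L+\frac16|M_3|^2+\frac32|M_1|^2\Big)+O(L^{3/2}). \tag{10}$$

*Proof.* The first inequality follows from Jensen's inequality and (5). In particular $\delta^2\le\kappa\le\frac65L$. The second follows from $\chi\le1$. For the third, put $W_k=X_k^2\chi(X_k)$, write $M_3=\sum EX_k(W_k-EW_k)$, and apply the Cauchy–Schwarz inequality.

All terms in (10) are bounded, so we may assume that $L$ is small. Let $\phi_k=1-a_k+ib_k$ be the characteristic function of $X_k$, and let $\Phi=\prod\phi_k$. Put $L_k=Ef(X_k)^2$, $p_k=EX_k^2$ and
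$$R_k=\tfrac12E(u\cdot X_k)^2=R\big(\sigma_k^2+\operatorname{Re}(p_ke^{-2i\theta})\big),\qquad b_k^0=-\tfrac16E(u\cdot X_k)^3\chi(X_k).$$
Then $\sum R_k=R$ and $|1-\phi_k|\le R_k\le r^2\sigma_k^2/2$.

Write $O^*(x)$ for a quantity bounded by $Cx\,r^2(1+r)^C$, with $C$ absolute. Split expectations at $|X_k|=1$ and use (5), which also gives $1-\chi(x)\le|x|^2/6$ for $|x|\le1$. We obtain
$$0\le R_k-a_k\le Cr^2(1+r^2)L_k,\qquad b_k=b_k^0+O^*(L_k),\qquad |p_k-EW_k|\le CL_k. \tag{11}$$
Since $L_k\le8\sigma_k^2$, both $b_k^0$ and $b_k$ are $O^*(\sigma_k\sqrt{L_k})$. Put $D=\sum(R_k-a_k)$ and
$$B^0=\sum b_k^0=-\frac{r^3}{24}\operatorname{Re}\big(M_3e^{-3i\theta}+3M_1e^{-i\theta}\big)=O^*(\sqrt L).$$

*Large $r$.* We use symmetrization, as in the concentration estimates of Esseen (1968). We have
$$|\Phi|\le\Theta:=\exp\Big(\tfrac12\sum(|\phi_k|^2-1)\Big)\le\exp\big(-R+D+r^4\kappa/8\big).$$
So $\Theta\le e^{-R/2}$ for $r\le T:=cL^{-1/2}$, with $c>0$ absolute. The function $\Theta$ is itself a characteristic function.

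Let $N$ be the convolution of the indicator of the disc $\{|u|\le T/2\}$ with itself, divided by the area of the disc. Then $0\le N\le1$, $N$ vanishes for $|u|>T$, and $N\ge1/4$ for $|u|\le T/2$. Its Fourier transform is nonnegative. Hence, for every $u_0$,
$$\int\Theta(u)N(u-u_0)\,du\le\int\Theta(u)N(u)\,du\le8\pi .$$
Thus $\Theta$ has integral at most $32\pi$ over every disc of radius $T/2$. Covering the plane with a lattice of such discs gives
$$\int_{|u|>T}\Theta(u)|u|^{-3}du=O(T^{-3})=O(L^{3/2}).$$
Together with the Gaussian bound for $r\le T$, this shows that the range $r>L^{-1/8}$ contributes $O(L^{3/2})$ to (4).

*Small $r$.* For $r\le L^{-1/8}$ all $|1-\phi_k|$ are at most $1/2$, and
$$\log\Phi=\sum(\phi_k-1)-\tfrac12\sum(\phi_k-1)^2+O(r^6\delta\kappa).$$
By (11), $\sum(a_k^2-b_k^2)=\sum R_k^2+O^*(\delta L)$. Hence
$$\operatorname{Re}\log\Phi=-R+D-\tfrac12\sum R_k^2+O^*(L^{3/2}),\qquad \operatorname{Im}\log\Phi=B^0+O^*(L).$$
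Also $|R+\operatorname{Re}\log\Phi|\le D+r^4\kappa\le1$ in this range. Therefore
$$\operatorname{Re}\Phi=e^{-R}\Big(1+D-\tfrac12\sum R_k^2-\tfrac12(B^0)^2+O^*(L^{3/2})\Big).$$

Insert this in (4). Extending the integrals of the explicit terms to all $r$ costs $O(L^{3/2})$. They are evaluated using $\int e^{-R}\langle D\rangle r^{-2}dr=\gamma L$ and
$$\tfrac12\langle R_k^2\rangle=\frac{R^2}4\big(2\sigma_k^4+|p_k|^2\big),\qquad \tfrac12\langle(B^0)^2\rangle=\frac{R^3}{36}\big(|M_3|^2+9|M_1|^2\big).$$
Finally, $\sum|p_k|^2=P+O(\delta L)$ by (11). This gives (10). ∎

**Lemma A.4.** *Let $z_t$ be a complex linear process with $E|z_0|^2=1$ and $Ez_0^2=0$. Put $\eta=\|z_1-e^{i\lambda}z_0\|_2$. If $\eta$ is small enough in terms of $\lambda$, then*
$$\kappa\le\frac\eta{\sqrt3}+C\eta^{7/4},\qquad E|z_0|\le\frac{\sqrt\pi}2+\big(2\gamma+C\sqrt\eta\big)\kappa,$$
*where $C$ depends only on $\lambda$.*

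*Proof.* Put $X_k=c_k'\epsilon_{-k}$ and $Y_k=c_k'\epsilon_0$. These have the same law, and
$$\sum_kE|Y_{k+1}-e^{i\lambda}Y_k|^2=\eta^2. \tag{12}$$

*Step 1: the bound on $\kappa$.* By (12), $\sum(\sigma_{k+1}-\sigma_k)^2\le\eta^2$. The piecewise linear interpolant $F$ of $(\sigma_k)$ has $\|F\|_2\le1$ and $\|F'\|_2\le\eta$. Its $L^4$ distance from the piecewise constant interpolant is at most $\eta$. The inequality of Sz.-Nagy (1941) states that
$$\|F\|_4^4\le\tfrac1{\sqrt3}\|F\|_2^3\|F'\|_2\qquad(F\in H^1(\mathbb R)),$$
with equality for $F=\operatorname{sech}$. Thus $\kappa^{1/4}\le(\eta/\sqrt3)^{1/4}+\eta$, which gives the first claim.

*Step 2: comparison with an infinitely divisible law.* Let $\nu$ be the sum of the laws of the $X_k$, restricted to $\mathbb C\setminus\{0\}$. Its exponent is $\Psi=\sum(\phi_k-1)$, and
$$|\Phi-e^\Psi|\le\tfrac12\sum|\phi_k-1|^2\le r^4\kappa .$$
The derivative of $e^{is}-1-is$ has modulus at most $|s|$. So (12) and the Cauchy–Schwarz inequality give, for $|\omega|=|\omega'|=1$,
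$$|\Psi(e^{i\lambda}u)-\Psi(u)|\le r^2\eta,\qquad |\Psi(\omega u)-\Psi(\omega'u)|\le r^2|\omega-\omega'| .$$

If $e^{i\lambda}$ is a root of unity of odd order, let $q$ be that order. Otherwise let $q=2$. In both cases every $q$-th root of unity lies in the closure of $\{e^{ij\lambda}:j\ge0\}$. Hence
$$\varepsilon(\eta):=\max_{\omega^q=1}\,\inf_{j\ge0}\big(j\eta+|e^{ij\lambda}-\omega|\big)\to0\qquad(\eta\to0).$$

Average $\nu$ over these $q$ rotations. The resulting measure satisfies the hypotheses of Lemma A.2 and has the same $L$. Its exponent $\Psi_q$ satisfies
$$|\Phi-e^{\Psi_q}|\le\min\big(2,\ r^4\kappa+r^2\varepsilon(\eta)\big).$$
By (4) and Lemma A.2,
$$E|z_0|\le\frac{\sqrt\pi}2-\frac{\gamma L}{20}+o(1), \tag{13}$$
where $o(1)$ tends to zero with $\kappa+\varepsilon(\eta)$, uniformly over the processes.

*Step 3: the expansion.* We may assume that $E|z_0|\ge\sqrt\pi/2$. Then $L=o(1)$ by (13).

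As functions of $|x|$, $f$ increases and $f/|x|^2$ decreases. So the differential of $x\mapsto xf(x)$ has norm at most $3f(x)$, and
$$|xf(x)-x'f(x')|\le3|x-x'|\big(f(x)+f(x')\big).$$
Apply this to $Y_{k+1}$ and $e^{i\lambda}Y_k$, take expectations and sum over $k$. By (12), $|1-e^{i\lambda}||M_1|\le6\eta\sqrt L$. Lemma A.3 now gives
$$0\le E|z_0|-\frac{\sqrt\pi}2\le\gamma\Big(2\kappa-\frac56(L-P)\Big)+C\big(\eta^2+\sqrt L\big)L. \tag{14}$$

For small $\eta$ the last term is at most $\gamma L/3$. Since $P\le\kappa$, it follows that $L\le6\kappa$. Substituting this in the last term of (14), and using $P\le L$ and Step 1, proves the second claim. ∎

### Proof of Theorem 2.1

For a linear cycle, both $Ez_t^2$ and $e^{-2i\lambda t}Ez_t^2=E(\alpha_t-i\beta_t)^2$ are constant in $t$. Since $e^{2i\lambda}\ne1$, they vanish. So Lemma A.4 applies, with $\eta=\sqrt{2(1-\rho)}$ by (3). The function in (2) is increasing, and it is smooth near $m=\sqrt\pi/2$, with derivative $K/(2\gamma)$ at that point. This proves i) and the upper bound in ii).

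For the lower bound, let $F$ be a real Schwartz function with $\|F\|_2=1$ and compactly supported Fourier transform. Let $\epsilon_t$ be IID symmetric signs. Put
$$n=\frac{\|F'\|_2}{\sqrt{2(1-\rho)}},\qquad z_t=n^{-1/2}\sum_kF(k/n)e^{i\lambda k}\epsilon_{t-k}.$$
The Fourier transforms of $F^4$ and of all products $F(\cdot)F(\cdot+s)$ are supported in one bounded interval. For large $n$, Poisson summation therefore gives
$$Ez_tz_{t+\tau}=0\ \text{ for all }\tau,\qquad E|z_t|^2=1,\qquad \kappa=\|F\|_4^4/n,$$
$$\|z_{t+1}-e^{i\lambda}z_t\|_2=\|F(\cdot+1/n)-F\|_2\le\sqrt{2(1-\rho)}.$$
Thus $\alpha_t-i\beta_t=e^{-i\lambda t}z_t$ defines an admissible representation with persistence at least $\rho$.

In Lemma A.3 we have $M_1=M_3=0$ and $P=L\le\kappa$. Hence
$$m=\frac{\sqrt\pi}2+2\gamma\kappa+O(\kappa^{3/2}),\qquad \kappa=\frac{\|F\|_4^4}{\|F'\|_2}\sqrt{2(1-\rho)}.$$
Let $\rho\to1$, and then let $F$ approach $\operatorname{sech}/\sqrt2$ in $H^1(\mathbb R)$. The ratio $\|F\|_4^4/\|F'\|_2$ tends to $1/\sqrt3$, which gives the constant $c_*$. ∎

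### Proof of Theorem 2.2

Put $\eta=\sqrt{2(1-\rho)}$. Implied constants depend only on $\lambda$. The process
$$\tilde z_t=y_t+i\,\frac{y_t\cos\lambda-y_{t+1}}{\sin\lambda}$$
is linear. Since $\operatorname{Re}(e^{i\lambda}z_t)=y_t\cos\lambda-\operatorname{Im}z_t\sin\lambda$, (3) gives $\|\tilde z_t-z_t\|_2\le\eta/\sin\lambda$. Hence $\|\tilde z_1-e^{i\lambda}\tilde z_0\|_2=O(\eta)$. By stationarity,
$$(1-e^{2i\lambda})E\tilde z_0^2=E\big(\tilde z_1^2-e^{2i\lambda}\tilde z_0^2\big)=O(\eta).$$

So the covariance matrix $\Sigma$ of $\tilde z_0\in\mathbb R^2$ is $\frac12\mathbf I_2+O(\eta)$. The linear process $\hat z_t=(2\Sigma)^{-1/2}\tilde z_t$ satisfies $E|\hat z_0|^2=1$, $E\hat z_0^2=0$ and $\|\hat z_t-z_t\|_2=O(\eta)$. In particular $\|\hat z_1-e^{i\lambda}\hat z_0\|_2=O(\eta)$. Lemma A.4 gives
$$m\le E|\hat z_0|+O(\eta)\le\frac{\sqrt\pi}2+O(\eta),$$
and (2) completes the proof. ∎

### Proof of Theorem 2.3

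*Part i).* The characteristic functions are radial, and $\phi_k\ge1-R\sigma_k^2$. We have $1-s\ge e^{-s}(1-s^2)$ on $[0,1]$. Hence $\Phi\ge e^{-R}(1-\kappa R^2)$ for $R\le1/\delta$. For $R>1/\delta$ the right side is negative, while $\Phi>-0.41$. Apply Lemma A.1 with $H=-\kappa R^2e^{-R}$, $T^2=4/\delta$ and $\xi=0.41$. Since $4\gamma<0.222$ and $1.11\sqrt{0.41}/4<0.178$, part i) follows.

*Part ii).* Below, $c$ and $C$ denote positive absolute constants that may change from line to line. Let $V$ be the modulus of the shock, with $EV^2=1$. Let $m_0$ and $\Phi_0$ correspond to $V\equiv1$. In that case $P=M_1=M_3=0$ and $\kappa(1-\delta/6)\le L\le\kappa$. So Lemma A.3 gives
$$m_0=\frac{\sqrt\pi}2+\gamma\kappa+O(\kappa^{3/2}),$$
which is the stated expansion of $I(\psi)$.

Suppose that $\Delta:=E(V-1)^2=2-2EV\in(0,2]$ and $m\ge m_0$. We derive a contradiction for small $\delta$.

*Step 1: $V$ is not concentrated near zero.* We have $m\ge\sqrt\pi/2$. The measure $\nu$ is already symmetric, so (13) holds with an error that tends to zero with $\kappa\le\delta$. Since $M_1=0$, (14) holds without the term $\eta^2$. As before, $L\le6\kappa$.

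Hence $E\ell(\sigma_k^2V^2)\le6\sigma_k^4$ for some $\sigma_k>0$. By (5), $E\min(V^4,V^2/\delta)\le8$. For $\delta\le1/16$ this gives $EV^2\mathbb I\{V>4\}\le1/2$, and therefore $\Pr(V\ge1/2)\ge1/64$.

*Step 2: three estimates.* Put $\varphi(s)=EJ_0(sV)$. We claim that
$$\varphi(s)-J_0(s)\ge c\Delta s^4\quad(0\le s\le1),\qquad |\varphi(s)-J_0(s)|\le\tfrac12\Delta s^2, \tag{15}$$
$$\max\big(|\varphi(s)|,|J_0(s)|\big)\le\big(1+\min(s,2/\Delta)^2\big)^{-c}. \tag{16}$$

Let $j(x)=J_0(\sqrt x)$. Then $j''(x)=J_2(\sqrt x)/(4x)\ge c$ on $[0,25]$, and $j'(x)\ge-0.1>j'(4)$ for $x\ge25$. Hence, for $0\le x_0\le1$ and $x\ge-x_0$,
$$j(x_0+x)-j(x_0)-j'(x_0)x\ge c\min(x^2,|x|).$$
Take $x_0=s^2$ and $x=s^2(V^2-1)$. Then $x$ has mean zero and $\min(x^2,|x|)\ge s^4(V-1)^2$. This gives the first inequality in (15). The second follows from Taylor's formula in $V$, using $E(V-1)=-\Delta/2$, $|J_0'(s)|\le s/2$ and $|J_0''|\le1/2$.

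For (16), the behavior of $J_0$ at zero and at infinity gives a constant $c_1\in(0,1/2)$ with $|J_0(sv)|\le(1+s^2)^{-c_1}$ for all $v\ge1/2$. Put $Y=(1+\min(s,2/\Delta)^2)^{-c_1}$, so that $\Delta/3\le Y\le1$. Since $\Pr(V<1/2)\le\min(4\Delta,63/64)$,
$$|\varphi(s)|\le\min\Big(13Y,\ 1-\frac{1-Y}{64}\Big)\le Y^c .$$

*Step 3: comparison.* By (4), $m_0-m=\int(\Phi-\Phi_0)r^{-2}dr$, where $\Phi=\prod\varphi(\sigma_kr)$ and $\Phi_0=\prod J_0(\sigma_kr)$. Put $T=\delta^{-1/2}$, and note that $1+\sigma_k^2r^2\ge(1+\delta r^2)^{\sigma_k^2/\delta}$.

- For $r\le T$ all factors are positive, and (15) gives $\Phi-\Phi_0\ge c\Delta\kappa r^4\Phi_0$. Since $\Phi_0\ge3/4$ on $[0,1]$, this range contributes at least $c\Delta\delta^2$.
- For $T\le r\le2T/\Delta$, telescoping the products and using (15) and (16) gives
$$|\Phi-\Phi_0|\le\tfrac12\Delta r^2(1+\delta r^2)^{-c(1-\delta)/\delta}.$$
This range contributes at most $C\Delta e^{-c/\delta}$ in absolute value.
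- For $r>2T/\Delta$, the right side of (16) is nonincreasing, so both products have modulus at most $2^{-c/\delta}$. This range also contributes at most $C\Delta e^{-c/\delta}$.

Thus $m_0-m\ge\Delta(c\delta^2-Ce^{-c/\delta})>0$ for small $\delta$, a contradiction. So $V\equiv1$ is the unique maximizer.

*Step 4: the range.* Let $V=p^{-1/2}$ with probability $p$, and $V=0$ otherwise. Under the natural coupling, $z_0$ is continuous in $L^2$ as a function of $p\in(0,1]$. So $m$ is continuous in $p$. For every $n$,
$$m\le\sqrt p\sum_{|k|\le n}\sigma_k+\Big(\sum_{|k|>n}\sigma_k^2\Big)^{1/2}.$$
Hence $m\to0$ as $p\to0$, and every value in $(0,m_0]$ is attained. ∎
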